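\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\Sn}[1]{\|#1\|_{\bar\Sigma}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\title{Simultaneous Debiased Inference with Two Covariate Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on all $p$ coefficients of an $s$-sparse linear model with heavy-tailed covariates and heteroskedastic errors. Voltarelli and Oliveira proved that one coordinate of the debiased lasso is asymptotically normal under finite moments. Their sparsity condition loses a power of $n$, and they regarded an extension to exponentially many coordinates as out of reach. We obtain that extension, and remove the loss, for a debiased estimator built from bounded weights. Suppose that the covariates have finite variances and satisfy nondegeneracy conditions, and that the errors have four conditional moments. Then the $p$ studentized coordinates admit a joint gaussian approximation whenever $s(\log p)^{3/2}=o(\sqrt n)$, even if the inverse covariance is dense. Further conditions allow for a misspecified model. In the larger range $s^2\log p=o(n)$, with slightly more than two moments, we determine the minimax length of simultaneous confidence intervals. It agrees with the gaussian one, including the constant.
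\end{abstract}

\noindent\textbf{Keywords:} Heavy tails $\cdot$ High dimension $\cdot$ Simultaneous inference $\cdot$ Regression

\section{Introduction}

In a regression with far more covariates than observations, the coefficient of interest is seldom named in advance. A genetic study, for instance, examines every marker and reports those that stand out. Such a report needs error bounds that hold for all coefficients at once.

The standard tool for one coefficient is the debiased lasso of Zhang \& Zhang \cite{ZZ}, van de Geer et al.\ \cite{vdG} and Javanmard \& Montanari \cite{JM}. With light tails it is asymptotically normal when $s\log p=o(\sqrt n)$, where $s$ bounds the number of nonzero coefficients. Voltarelli \& Oliveira \cite[Theorem 1]{VO} recently proved asymptotic normality of the $j$-th coordinate for covariates with more than six moments. They require
\begin{equation}\label{eq:VO}
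s\log p=o\big(n^{1/2-1/q_0-1/r_0}\big),\qquad
\|\theta^{(j)}\|_1=o\big(n^{1/2-1/r_0}/\sqrt{\log p}\big),
\end{equation}
where $q_0,r_0$ are moment exponents and $\theta^{(j)}$ is a column of the standardized inverse covariance. Their Remark 1 states that, under weak moments and exponential growth of $p$, one cannot hope to go beyond a bounded number of coordinates. The reason given is that gaussian approximation of heavy-tailed sample means breaks down at a polynomial dimension \cite{KP24}.

Existing results on joint inference in regression use light-tailed designs or a polynomial dimension. The bootstrap procedures of Zhang \& Cheng \cite{ZC} and Dezeure et al.\ \cite{DBZ} treat $d$ coefficients with $\log d$ up to about $n^{1/7}$, for bounded or sub-gaussian designs. Caner \& Kock \cite{CK} allow finite moments, with $p$ polynomial in $n$. Lim et al.\ \cite{Lim} allow sub-Weibull covariates and a number of restrictions that is small relative to $n$. For means, on the other hand, trimming and related devices do overcome the polynomial barrier \cite{LL,Res,KP25}. Regression is harder because each coordinate needs its own debiasing direction. All these directions must be found from a design in which some columns contain enormous entries.

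We solve this problem by using the freedom that the condition $\Ex[\epsilon\,|\,X]=0$ provides: any function of the design may serve as a vector of debiasing weights. One lower bound on empirical first moments shows, by duality, that uniformly bounded weights exist for all $p$ coordinates. The tails of the covariates then play no part in the gaussian approximation. The same weights also give an initial estimator with the light-tailed rate. We obtain the following.
\begin{itemize}
\item Any $d\le p$ coordinates admit a joint gaussian approximation, and bootstrap intervals have asymptotically exact simultaneous coverage. With four error moments, the only growth condition is $s\log p\sqrt{\log(ed)}=o(\sqrt n)$. Two covariate moments suffice. Both losses in the first part of \eqref{eq:VO} disappear, and the second part is dropped.
\item With four covariate moments and approximately sparse $\theta^{(j)}$, the approximating covariance is the matrix whose diagonal is the limiting variance in \cite{VO}. This version allows misspecification and exponentially many coordinates.
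\item For $s^2\log p=o(n)$ we construct simultaneous intervals whose length is minimax with the exact constant.
\end{itemize}
Our estimator differs from those of \cite{VO}, and we make no claim about the joint law of theirs. It is computed by $p$ quadratic programs and one linear program.

Section \ref{sec:notation} fixes notation and Section \ref{sec:estimator} defines the estimator. We discuss the hypotheses in Section \ref{sec:assumptions} and state the results in Section \ref{sec:results}. The proofs are in Appendix \ref{app}.

\section{Definitions and notation}\label{sec:notation}

\subsection{Basic notation}
Let $[p]=\{1,\dots,p\}$ and let $e_j$ be the $j$-th basis vector. A matrix $X$ has rows $X_i^T$, columns $X_{\cdot k}$ and largest absolute entry $\|X\|_{\max}$. Scalar functions and products act coordinatewise on $\R^n$. For $a,b\in\R^n$ we put
\[
P_na=\frac1n\sum_{i=1}^na_i,\qquad \langle a,b\rangle_n=P_n(ab),\qquad \|a\|_n^2=P_na^2 .
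\]
Clipping at level $t$ is written $\psi_t(x)=\max\{-t,\min\{x,t\}\}$.

We take $p\ge n$ throughout. The coordinates of interest form a deterministic set $J\subset[p]$ of size $d\ge1$, and a subscript $J$ restricts a vector or a square matrix to them. We abbreviate
\[
L=\log p,\qquad \ell=\log(ed)\le2L,\qquad \nu=\sqrt{L/n}.
\]
For a random vector $V\in\R^d$ and a covariance matrix $\Gamma$, let
\[
\dist(V,\Gamma)=\sup_{B}\big|\Pr[V\in B]-\mathcal N(0,\Gamma)(B)\big|,
\]
where $B$ ranges over products of $d$ intervals. We write $\dist_X$ when $\Pr$ is conditioned on the design. A random $\Gamma$ is held fixed in the gaussian probability. ``With high probability'' means with probability tending to one.

\subsection{Data standardization}
The observations $(X_i,Y_i)\in\R^p\times\R$, $i\in[n]$, are i.i.d., and $\Sigma=\Cov(X_1)$. Standard deviations cannot be estimated accurately from two moments, so we measure scale by the mean absolute difference:
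\[
m_k=\Ex X_{1k},\qquad \tau_k=\Ex|X_{1k}-X_{2k}|,\qquad \bar X_{ik}=\frac{X_{ik}-m_k}{\tau_k}.
\]
We also set
\[
\bar\Sigma=\Ex\bar X_1\bar X_1^T,\qquad \Sn v^2=v^T\bar\Sigma v,\qquad
\theta^{(j)}=\bar\Sigma^{-1}e_j,\qquad Z_{ij}=\langle\bar X_i,\theta^{(j)}\rangle .
\]
The median of means \cite{LuM} of a list is computed by forming $\lceil16L\rceil$ consecutive blocks of equal, maximal size and taking a median of the block averages. Let $\hat m_k$ be the median of means of the $X_{ik}$. Let $\hat\tau_k$ be that of $|X_{2i,k}-X_{2i-1,k}|$, $i\le n/2$. For a tuning parameter $\zeta\ge1$, the standardized and clipped designs are
\[
\tilde X_{ik}=\frac{X_{ik}-\hat m_k}{\hat\tau_k},\qquad U_{ik}=\psi_T(\tilde X_{ik}),\qquad T=\frac1{\zeta\nu}.
\]
Entrywise clipping is borrowed from Fan et al.\ \cite{FWZ}. We use it only to find the weights.

\section{Debiased estimator}\label{sec:estimator}

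As in \cite{VO}, the model is
\[
Y_i=\gamma^0+\langle X_i,\beta^0\rangle+\rho_i+\epsilon_i,\qquad \Ex\rho_1=0,\qquad \Ex[\rho_1X_1]=0,
\]
with noise $\epsilon$ and approximation error $\rho$. The support $S$ of $\beta^0$ has at most $s$ elements, where $s\ge1$. In standardized units the target is $\beta^*_k=\hat\tau_k\beta^0_k$. The estimator has two more tuning parameters, $\mu$ and $\lambda$.

\medskip\noindent\emph{Weights.} Let $W\in\R^{n\times p}$ have columns
\begin{equation}\label{eq:weights}
w^{(j)}=\argmin_{w\in\R^n}\Big\{\|w\|_n^2:\ P_nw=0,\ \ \|w\|_\infty\le\zeta,\ \ \|U^Tw/n-e_j\|_\infty\le\mu\Big\}.
\end{equation}
This is close to the program of \cite{JM} and to Method 1 of \cite{VO}. There, however, $w$ is a linear combination of the columns of the design and inherits their tails. We let $w$ range over $\R^n$, as in the balancing weights of Athey et al.\ \cite{AIW}. This is what permits a constant $\zeta$.

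\medskip\noindent\emph{Initial estimator.} The weights may balance an unclipped column poorly. We charge each column for its observed imbalance by setting
\[
g_k=\|\tilde X_{\cdot k}\|_n+\nu^{-1}\|W^T\tilde X_{\cdot k}/n-e_k\|_\infty,\qquad \|v\|_g=\sum_{k=1}^pg_k|v_k| .
\]
We then solve
\begin{equation}\label{eq:pilot}
\hat\beta\in\argmin_{\beta\in\R^p}\big\{\|\beta\|_g:\ \|W^T(Y-\tilde X\beta)/n\|_\infty\le\lambda\big\}.
\end{equation}
This is a Dantzig selector \cite{CT} with instruments, in the spirit of \cite{GT}. The instruments here are the debiasing weights themselves.

\medskip\noindent\emph{Correction.} Put
\[
\hat\beta^u=\hat\beta+\frac1nW^T(Y-\tilde X\hat\beta),\qquad \hat b_j=\hat\beta^u_j/\hat\tau_j .
\]
Let $\hat\epsilon$ be $Y-\tilde X\hat\beta$ minus its sample mean. Define
\[
\hat\Omega_{jk}=P_n\big(w^{(j)}w^{(k)}\hat\epsilon^2\big),\qquad
\se_j=\frac{\hat\Omega_{jj}^{1/2}}{\hat\tau_j\sqrt n},\qquad
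\mathcal T_j=\frac{\hat b_j-\beta^0_j}{\se_j},
\]
and let $\hat R$ be the correlation matrix of $\hat\Omega$. If a denominator vanishes or a program is infeasible, the outputs are arbitrary. We will see that the probability of this tends to zero.

The weights sum to zero, so the intercept cancels and
\begin{equation}\label{eq:decomp}
\sqrt n(\hat\beta^u-\beta^*)=\underbrace{\frac{W^T\epsilon}{\sqrt n}}_{Q}+\frac{W^T\rho}{\sqrt n}
+\underbrace{\sqrt n\Big(I-\frac{W^T\tilde X}{n}\Big)(\hat\beta-\beta^*)}_{\Delta}.
\end{equation}
Since $W$ depends only on $X$, the vector $Q$ is conditionally a sum of independent centered terms. We write $\Omega=\Cov(Q\,|\,X)$.

\section{Assumptions}\label{sec:assumptions}

The law of the data, $p$, $s$ and $J$ may vary with $n$. Following \cite{VO}, we list at the head of each assumption the quantities that may not vary, and call them absolute constants. Since the sequence of laws is arbitrary, the conclusions are uniform over classes with common constants and rates.

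\begin{assumption}[$q,M,\sigma_0,\sigma_\epsilon$]\label{A1}
The triples $(X_i,\epsilon_i,\rho_i)$ are i.i.d. For some $q\in(2,4]$, almost surely,
\[
\Ex[\epsilon_1|X_1]=0,\qquad 0<\sigma_0^2\le\Ex[\epsilon_1^2|X_1]\le\sigma_\epsilon^2,\qquad \Ex[|\epsilon_1|^q|X_1]\le M.
\]
\end{assumption}

The errors may be skewed and heteroskedastic. The only addition to the error conditions of \cite{VO} is the lower bound $\sigma_0^2$, which keeps the coordinates of $Q$ nondegenerate.

\begin{assumption}[$\kappa\le1\le K$]\label{A2}
The matrix $\Sigma$ is finite and invertible, $\max_{j\in[p]}\theta^{(j)}_j\le K$, and
\begin{equation}\label{eq:L1L2}
\Ex|\langle\bar X_1,v\rangle|\ge\kappa\Sn v>0\qquad\text{whenever }1\le\|v\|_0\le n.
\end{equation}
\end{assumption}

Condition \eqref{eq:L1L2} is of small-ball type \cite{LM}. By H\"older's inequality it follows from the $L^4$--$L^2$ equivalence used in \cite{Oli,VO}. It holds for linear images of i.i.d.\ variables with a fixed nondegenerate law of finite variance. It also holds for multivariate $t$ laws with a fixed number of degrees of freedom above two. Taking $v=e_k$ gives
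\begin{equation}\label{eq:scale}
\kappa\,\Sigma_{kk}^{1/2}\le\tau_k\le(2\Sigma_{kk})^{1/2},\qquad \bar\Sigma_{kk}\le\kappa^{-2},\qquad \theta^{(k)}_k\ge\kappa^2 .
\end{equation}
Thus our scale is equivalent to the standard deviation. The bound on $\theta_j^{(j)}$ is the one imposed in \cite{VO} on the coordinate of interest. We impose it on every coordinate, and need no restricted eigenvalue condition on $S$.

\begin{assumption}[$q$]\label{A3}
$sL\sqrt\ell=o(\sqrt n)$ and $\zeta^2\ell\,(L/n)^{1-2/q}\to0$.
\end{assumption}

Suppose $\zeta$ is constant. The second condition then follows from the first if $q=4$ or if $d$ is bounded. For $d=p$ it reads $\log p=o(n^{(q-2)/(2q-2)})$, so exponential growth is allowed for every $q>2$. For bounded $d$ we are left with $s\log p=o(\sqrt n)$, which is the boundary for root-$n$ intervals even with gaussian data \cite{CG}.

The last assumption serves only to identify the covariance and to allow $\rho\ne0$.

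\begin{assumption}[$r,K$]\label{A4}
For some $r\ge4$ and all $j\in[p]$, we have $\Ex\bar X_{1j}^4\le K$ and $\Ex|Z_{1j}|^r\le K$. There are sets $A_j\subset[p]$, possibly empty, such that
\begin{equation}\label{eq:RE}
\|v_{A_j}\|_2\le K\Sn v\qquad\text{whenever }\|v_{A_j^c}\|_1\le2\|v_{A_j}\|_1 .
\end{equation}
Moreover, with
\[
\eta=\zeta^{1-r/2}+\zeta\nu+\max_{j\in[p]}\Big(|A_j|\nu^2+\nu\|\theta^{(j)}_{A_j^c}\|_1\Big)^{1/2},
\]
we have $\zeta^6L\ell^2=o(n)$, $\ \eta\ell\to0$ and $n\ell\eta^2\,\Ex\rho_1^2\to0$.
\end{assumption}

The choice $A_j=\emptyset$ gives an $\ell^1$ condition, like that for Method 1 of \cite{VO}. Taking $A_j$ to be the support of $\theta^{(j)}$ gives a condition like that for their Method 2. Appendix \ref{app:VO} checks that, for bounded $d$, their moment and rate conditions for either method imply ours.

\section{Main result}\label{sec:results}

We work in one of two settings.
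\begin{itemize}
\item \emph{Setting I:} $\rho=0$, and $\zeta\ge4\sqrt K/\kappa$ is an absolute constant.
\item \emph{Setting II:} Assumption \ref{A4} holds. In particular $\zeta\to\infty$.
\end{itemize}
In both, $\mu=c_1\nu$ and $\lambda=c_2\nu$ for large enough absolute constants $c_1,c_2$. In Setting I these may depend on $\zeta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(a)] In either setting, $\dist_X\big(\sqrt n(\hat\beta^u-\beta^*)_J,\ \Omega_J\big)=o_p(1)$.
\item[(b)] In Setting II,
\[
\dist\big(\sqrt n(\hat b-\beta^0)_J,\ V_J\big)\to0,\qquad\text{where}\quad V_{jk}=\frac{\Ex[Z_{1j}Z_{1k}\epsilon_1^2]}{\tau_j\tau_k}.
\]
\item[(c)] In Setting I, $\dist_X(\mathcal T_J,\hat R_J)=o_p(1)$. The same holds in Setting II if $\zeta s\nu\ell\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $J=[p]$ and $q=4$ in Setting I. The only growth condition is then $s(\log p)^{3/2}=o(\sqrt n)$. For bounded $s$ this is $\log p=o(n^{1/3})$, which is the sharp range for gaussian approximation over rectangles even for sums of bounded vectors \cite{CCKK}. We do not know whether the factor $\sqrt\ell$ in Assumption \ref{A3} is necessary for growing $s$.
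\end{remark}

\begin{remark}
Since $Z_{1j}/\tau_j=\langle X_1-\Ex X_1,\Sigma^{-1}e_j\rangle$, the entry $V_{jj}$ is the limiting variance in \cite[Theorem 1]{VO}. Part (b) is therefore the joint form of that conclusion. For example, let $q=r=4$, $\rho=0$, $A_j=\emptyset$ and $\zeta=n^{1/9}$. Then (b) holds for all $p$ coordinates when
\[
L=o(n^{1/9}),\qquad sL^{3/2}=o(\sqrt n),\qquad \max_j\|\theta^{(j)}\|_1L^{5/2}=o(\sqrt n).
\]
This does not conflict with \cite{KP24}, whose examples concern ordinary sample means.
\end{remark}

To calibrate the intervals, let $\chi_1,\dots,\chi_n$ be standard gaussians, independent of each other and of the data. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile, given the data, of
\[
\max_{j\in J}\ (n\hat\Omega_{jj})^{-1/2}\Big|\sum_{i=1}^nW_{ij}\hat\epsilon_i\chi_i\Big| .
\]

\begin{corollary}\label{cor:band}
Fix $\alpha\in(0,1)$ and put $\hat I_j=[\hat b_j-\hat c_\alpha\se_j,\ \hat b_j+\hat c_\alpha\se_j]$. Under the conditions of Theorem \ref{thm:main}(c),
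\[
\Pr\big[\beta^0_j\in\hat I_j\text{ for all }j\in J\big]\to1-\alpha .
\]
Hence rejecting $\beta_j^0=0$ whenever $0\notin\hat I_j$ asymptotically controls the familywise error rate at level $\alpha$.
\end{corollary}

If coverage may be conservative, the range of $(s,p)$ can be enlarged and the optimal length can be found. Define
\[
\Lambda_j=\sigma_\epsilon\sqrt{\frac{(\Sigma^{-1})_{jj}}{n}}\ \Big(\sqrt{2\log p}+\sqrt{2\log s}\Big).
\]
Fix $\delta\in(0,1)$ and let $t_m=\sqrt{2\log m}+\delta\sqrt L/4$. Start from the interval $[\hat b_j-t_s\se_j,\ \hat b_j+t_s\se_j]$. If $|\hat b_j|\le t_p\se_j$, extend it just enough to contain zero. Call the result $\check I_j$.

\begin{theorem}\label{thm:length}
Suppose that $s^2\log p=o(n)$.
\begin{enumerate}
\item[(a)] Under Assumptions \ref{A1} and \ref{A2}, in Setting I, $\Pr[\beta_j^0\in\check I_j\text{ for all }j\in[p]]\to1$.
\item[(b)] Suppose in addition that $\max_j\Ex|Z_{1j}|^r\le K$ for an absolute constant $r>2$. If the constant $\zeta$ is large enough in terms of $\delta,r,\kappa,K$, then
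\[
\Pr\big[|\check I_j|\le(1+\delta)\Lambda_j\text{ for all }j\in[p]\big]\to1 .
\]
\item[(c)] Let all $X_{ik}$ and $\epsilon_i/\sigma_\epsilon$ be independent standard gaussians, with $\gamma^0=0$ and $\rho=0$. Then any data-dependent intervals $I_1,\dots,I_p$ satisfy
\[
\inf_{\|\beta^0\|_0\le s}\Pr\big[\beta^0_j\in I_j\text{ and }|I_j|\le(1-\delta)\Lambda_j\text{ for all }j\in[p]\big]\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Over any class as in (b) that contains the gaussian model, the best attainable value of $\max_j|I_j|/\Lambda_j$ thus tends to one. The range is also essentially the largest possible. For gaussian designs with unknown covariance, $s\lesssim n/L$ and $s\le p^a$ with $a<1/2$, a single honest interval has worst-case expected length at least of order $sL/n$ \cite{CG}. This exceeds $\sqrt{L/n}$ in order when $s^2L/n\to\infty$.
\end{remark}

\begin{remark}
The intervals $\check I_j$ use the bound $s$. If it is unknown, one may replace $t_s$ by $t_p$, which at most doubles the bound on the length. As in \cite{VO}, the tuning constants depend on the constants in the assumptions. We do not study data-driven tuning or numerical performance.
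\end{remark}

\appendix
\section{Appendix}\label{app}

In Sections \ref{app:design}--\ref{app:pilot} we work under Assumptions \ref{A1} and \ref{A2}, in either setting, and suppose that
\begin{equation}\label{eq:standing}
s\nu\to0,\qquad \zeta^2\nu^{2-4/q}\to0 .
\end{equation}
This holds in Theorem \ref{thm:main} and in Theorem \ref{thm:length}(a,b). It implies $\zeta^2\nu\to0$ and $T\to\infty$. We take $n$ large. The letters $c,C$ denote positive absolute constants, which may depend on $\zeta$ in Setting I.

We use two standard inequalities \cite{BLM}. Let $V_1,\dots,V_n$ be i.i.d.\ with $|V_i|\le B$. Bernstein's inequality gives, with probability at least $1-2p^{-3}$,
\begin{equation}\label{eq:bern}
|P_nV-\Ex V_1|\le C\big(\nu\|V_1\|_{L^2}+B\nu^2\big).
\end{equation}
If $V_i\ge0$, this implies $P_nV\le2\Ex V_1+CB\nu^2$. We apply it to $O(p^2)$ variables at once without further comment. Next, if a matrix $V$ has $n$ independent rows and at most $p^2$ columns, symmetrization gives
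\begin{equation}\label{eq:sym}
\Ex\max_k|P_nV_{\cdot k}-\Ex P_nV_{\cdot k}|\le C\nu\Big(\Ex\max_k\|V_{\cdot k}\|_n^2\Big)^{1/2}.
\end{equation}

\subsection{Clipped design}\label{app:design}

Let $X^\circ_{ik}=\psi_T(\bar X_{ik})$. Unlike $U$, this matrix has i.i.d.\ rows. In both settings,
\begin{equation}\label{eq:tail}
\Ex|X^\circ_{1k}-\bar X_{1k}|\le\Ex\big[|\bar X_{1k}|\mathbf 1_{\{|\bar X_{1k}|>T/3\}}\big]\le C\nu/\zeta .
\end{equation}
Indeed, in Setting I the middle term is at most $C/T$ and $\zeta$ is constant. In Setting II it is at most $C/T^3=C(\zeta^2\nu)^2\nu/\zeta$.

\begin{lemma}\label{lem:design}
The following hold on an event $\mathcal E$ that is determined by $X$ and has high probability.
\begin{enumerate}
\item[(i)] $|\hat m_k-m_k|+|\hat\tau_k-\tau_k|\le C\nu\tau_k$ for all $k$.
\item[(ii)] $\|U_{\cdot k}\|_n\le C$ and $\|U_{\cdot k}-X^\circ_{\cdot k}\|_n\le C\nu$ for all $k$.
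\item[(iii)] For an absolute constant $C_1$ and all $(v_0,v)\in\R\times\R^p$,
\[
P_n|v_0+Uv|\ge\frac\kappa4\big(|v_0|+\Sn v\big)-C_1\nu\|v\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:scale}, the variables being averaged have variance at most $C\tau_k^2$. By Chebyshev's inequality, a block average is within $C\nu\tau_k$ of its mean with probability at least $3/4$. By Hoeffding's inequality, half or more of the blocks fail with probability at most $p^{-2}$. Take a union bound over $k$.

(ii) Since $T^2\nu^2\le1$, \eqref{eq:bern} gives $\max_k\|X^\circ_{\cdot k}\|_n\le C$. By (i), $\tilde X_{ik}=a_k\bar X_{ik}+a_k'$ with $|a_k-1|+|a_k'|\le C\nu$. Both claims now follow from
\[
|\psi_T(ax+a')-\psi_T(x)|\le|a-1|\,|\psi_T(x)|+|a'|\qquad(a>0).
\]

(iii) We first extend \eqref{eq:L1L2} to all $v$ by Maurey's sampling argument, as in \cite{Oli,LM}. For $v\ne0$, average $n$ independent vectors, each equal to $\|v\|_1\sign(v_k)e_k$ with probability $|v_k|/\|v\|_1$. Computing the variance shows that some realization $v'$ satisfies $\Sn{v-v'}\le\|v\|_1/(\kappa\sqrt n)$. Since $\|v'\|_0\le n$,
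\[
\Ex|\langle\bar X_1,v\rangle|\ge\kappa\Sn v-C\nu\|v\|_1 .
\]
A centered variable $V$ satisfies $|v_0|+\Ex|V|\le3\,\Ex|v_0+V|$. Together with \eqref{eq:tail}, this gives
\begin{equation}\label{eq:poplower}
\Ex|v_0+\langle X_1^\circ,v\rangle|\ge\frac\kappa3\big(|v_0|+\Sn v\big)-C\nu\|v\|_1 .
\end{equation}
Now let
\[
F=\sup_{|v_0|+\|v\|_1\le1}\Big|P_n|v_0+X^\circ v|-\Ex|v_0+\langle X^\circ_1,v\rangle|\Big| .
\]
The functions in this supremum are bounded by $T$ and have second moments at most $C$. By symmetrization and contraction, $\Ex F$ is at most a constant times the expected largest absolute Rademacher average of the constant column and the columns of $X^\circ$. Bernstein's maximal inequality bounds this by $C(\nu+T\nu^2)$. Talagrand's inequality \cite[Chapter 12]{BLM} then gives $F\le C(\Ex F+\nu+T\nu^2)\le C\nu$ with probability at least $1-1/p$.

By homogeneity and (ii), the left side of \eqref{eq:poplower} differs from $P_n|v_0+Uv|$ by at most $C\nu(|v_0|+\|v\|_1)$. Since $C\nu\le\kappa/12$ for large $n$, (iii) follows.
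\end{proof}

\subsection{Bounded weights}

The next lemma is the main step. It shows that approximate weights can be corrected by a change that is small in \emph{every} observation. Note that a set $A$ satisfying \eqref{eq:RE}, including $A=\emptyset$, also satisfies
\begin{equation}\label{eq:compat}
\|v_A\|_1\le K\sqrt{|A|}\,\Sn v+\tfrac12\|v_{A^c}\|_1\qquad\text{for all }v\in\R^p .
\end{equation}

\begin{lemma}\label{lem:correct}
Work on $\mathcal E$ and fix $j$. Let $A$ satisfy \eqref{eq:compat}. Suppose that $w^0\in\R^n$ and $\eta_0,C_0\ge0$ satisfy
\begin{equation}\label{eq:approx}
v_j-\langle w^0,v_0+Uv\rangle_n\le\eta_0\big(|v_0|+\Sn v\big)+C_0\nu\|v\|_1\qquad\text{for all }(v_0,v).
\end{equation}
Put $b=(4/\kappa)(\eta_0+2K\mu\sqrt{|A|})$ and assume $\mu\ge3(C_0+C_1b)\nu$. Then there is $w\in\R^n$ with
\[
\|w-w^0\|_\infty\le b,\qquad P_nw=0,\qquad\|U^Tw/n-e_j\|_\infty\le\mu,
\]
and with $(U^Tw/n-e_j)_k=-\mu\sign\theta^{(j)}_k$ for all $k\in A$.
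\end{lemma}

\begin{proof}
Let $\varsigma_k=\mathbf 1_{\{k\in A\}}\sign\theta_k^{(j)}$. Put $a_0=-P_nw^0$ and $a=e_j-U^Tw^0/n-\mu\varsigma$. By \eqref{eq:approx}, Lemma \ref{lem:design}(iii) and then \eqref{eq:compat},
\begin{align*}
a_0v_0+\langle a,v\rangle-b\,P_n|v_0+Uv|
&\le\frac\mu3\|v\|_1+\mu\|v_A\|_1-2K\mu\sqrt{|A|}\,\Sn v\\
&\le\mu\|v_{A^c}\|_1 .
\end{align*}
The map $(v_0,v)\mapsto bP_n|v_0+Uv|+\mu\|v_{A^c}\|_1$ is the support function of the compact convex set
\[
\big\{(P_nu,\ U^Tu/n+y):\ \|u\|_\infty\le b,\ \ y_A=0,\ \ \|y\|_\infty\le\mu\big\}.
\]
Hence $(a_0,a)$ belongs to this set. For the corresponding $u$ and $y$, the vector $w=w^0+u$ has $P_nw=0$ and $U^Tw/n-e_j=-\mu\varsigma-y$.
\end{proof}

The vectors $w^0$ will come from bounded approximations of $Z_{1j}$.

\begin{lemma}\label{lem:start}
Let $f_1,\dots,f_p$ be deterministic functions such that, for all $j,k$,
\[
|f_j|\le\zeta,\qquad\|f_j(X_1)-Z_{1j}\|_{L^2}\le\eta',\qquad\Ex\big[f_j(X_1)^2(1+\bar X_{1k}^2)\big]\le C .
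\]
With high probability, for every $j$, the vector $w^0=(f_j(X_i))_{i\le n}$ satisfies \eqref{eq:approx} with $\eta_0=\eta'+C\nu$ and an absolute constant $C_0$. Moreover $\|w^0\|_n^2\le\Ex f_j(X_1)^2+C\zeta\nu$.
\end{lemma}

\begin{proof}
Write $f=f_j(X_1)$. The last claim follows from \eqref{eq:bern}. Since $v_j=\Ex[Z_{1j}(v_0+\langle\bar X_1,v\rangle)]$, the left side of \eqref{eq:approx} equals
\[
\Ex\big[(Z_{1j}-f)(v_0+\langle\bar X_1,v\rangle)\big]+v_0(\Ex f-P_nw^0)+\sum_kv_k\big(\Ex[f\bar X_{1k}]-\langle w^0,U_{\cdot k}\rangle_n\big).
\]
The first term is at most $\eta'(|v_0|+\Sn v)$. The second is at most $C\nu|v_0|$ by \eqref{eq:bern}. For the third, consider the differences
\[
\Ex[f(\bar X_{1k}-X^\circ_{1k})],\qquad \Ex[fX^\circ_{1k}]-\langle w^0,X^\circ_{\cdot k}\rangle_n,\qquad\langle w^0,X^\circ_{\cdot k}-U_{\cdot k}\rangle_n .
\]
Each is at most $C\nu$ in absolute value. This follows, in order, from \eqref{eq:tail}, from \eqref{eq:bern} with $B=\zeta T=1/\nu$, and from Lemma \ref{lem:design}(ii).
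\end{proof}

Call a covariance matrix \emph{$c$-regular} if its principal submatrices of orders one and two have all their eigenvalues in $[c,1/c]$. Such a matrix may be singular.

\begin{lemma}\label{lem:weights}
With high probability, all the programs \eqref{eq:weights} are feasible, $\max_j\|w^{(j)}\|_n\le4\sqrt K/\kappa$, and $\Omega$ is $c$-regular.
\end{lemma}

\begin{proof}
We have $v_j=(\theta^{(j)})^T\bar\Sigma v\le\sqrt K\,\Sn v$. Apply Lemma \ref{lem:correct} with $w^0=0$, $\eta_0=\sqrt K$, $C_0=0$ and $A=\emptyset$. It gives a feasible $w$ with $\|w\|_\infty\le4\sqrt K/\kappa\le\zeta$. This proves the first two claims.

For $j\ne k$ and $|a|\ge|a'|$, let $w=aw^{(j)}+a'w^{(k)}$. The constraints in \eqref{eq:weights} and Lemma \ref{lem:design}(ii) give
\[
(1-2\mu)|a|\le|\langle w,U_{\cdot j}\rangle_n|\le C\|w\|_n\le C'|a| .
\]
The conditional variance of $aQ_j+a'Q_k$ lies between $\sigma_0^2\|w\|_n^2$ and $\sigma_\epsilon^2\|w\|_n^2$, so $\Omega$ is $c$-regular.
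\end{proof}

\begin{lemma}\label{lem:ident}
In Setting II, let $\Omega^*_{jk}=\Ex[Z_{1j}Z_{1k}\epsilon_1^2]$. Then
\[
\|\Omega-\Omega^*\|_{\max}=O_p(\eta),\qquad\|W^T\rho\|_\infty/\sqrt n=o_p(\ell^{-1/2}).
\]
\end{lemma}

\begin{proof}
All bounds below hold with high probability, uniformly in $j$. Write $\theta=\theta^{(j)}$, $A=A_j$, $Z=Z_{1j}$ and $z=X^\circ\theta\in\R^n$. We may assume $\eta\le1$ and $\zeta^6\nu^2\le1$. Applying \eqref{eq:compat} to $\theta$ gives
\begin{equation}\label{eq:l1theta}
\nu\|\theta\|_1\le C\eta .
\end{equation}

\emph{1. A starting vector.} Let $\zeta'\in[\zeta/2,\zeta]$ and $w^0_i=f_j(X_i)=\psi_{\zeta'}(z_i)$. The difference $D=|w^0_1-\psi_{\zeta'}(Z)|$ is at most $2\zeta$. Unless $|\bar X_{1k}|>T$ for some $k\in A$, it is also at most $\sum_{k\notin A}|\theta_k||X^\circ_{1k}-\bar X_{1k}|$. The fourth moment bound on the covariates gives
\begin{align*}
\Ex D^2&\le C\big(\zeta^2|A|T^{-4}+\zeta\|\theta_{A^c}\|_1T^{-3}\big)\le C\eta^2,\\
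\Ex D^4&\le8\zeta^3\,\Ex|z_1-Z|\le C\zeta^3\|\theta\|_1T^{-3}\le C .
\end{align*}
Also $\|Z-\psi_{\zeta'}(Z)\|_{L^2}\le C\zeta^{1-r/2}$. Therefore
\begin{equation}\label{eq:start}
\|w_1^0-Z\|_{L^2}\le C\eta,\qquad\Ex(w^0_1)^4\le C,
\end{equation}
with constants that do not depend on $\zeta'$ or $c_1$.

Lemmas \ref{lem:start} and \ref{lem:correct} now apply with $b\le C_2\eta$, where $C_2$ does not depend on $\zeta'$. The requirement on $\mu$ holds because $b\to0$. Choose $\zeta'=\zeta-C_2\eta$. We obtain a vector $w$ that is feasible for \eqref{eq:weights}, satisfies the equalities of Lemma \ref{lem:correct} on $A$, and has
\begin{equation}\label{eq:close}
\|w-w^0\|_\infty+\|w-\psi_\zeta(z)\|_\infty\le C\eta .
\end{equation}

\emph{2. Distance to the minimizer.} Let $y=z-\psi_\zeta(z)$. We have $|y_i|\le T\|\theta\|_1$. By \eqref{eq:tail} and \eqref{eq:l1theta},
\[
\Ex|y_1|\le\Ex|Z-\psi_\zeta(Z)|+\Ex|z_1-Z|\le C\eta .
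\]
Hence \eqref{eq:bern} gives $P_n|y|\le C\eta$. Put $h=w-w^{(j)}$. Optimality of $w^{(j)}$ on a convex set implies $\langle w^{(j)},h\rangle_n\ge0$, so
\[
\|h\|_n^2\le\langle w,h\rangle_n=\langle U\theta,h\rangle_n+\big\langle(z-U\theta)+(w-\psi_\zeta(z)),h\big\rangle_n-\langle y,h\rangle_n .
\]
We bound the three terms in turn. The first equals
\[
\sum_k\theta_k\big[(U^Tw/n-e_j)_k-(U^Tw^{(j)}/n-e_j)_k\big].
\]
Its summands with $k\in A$ are nonpositive, so it is at most $2\mu\|\theta_{A^c}\|_1\le C\eta^2$. The second is at most $C\eta\|h\|_n$ by Lemma \ref{lem:design}(ii), \eqref{eq:l1theta} and \eqref{eq:close}. For the third, $\psi_\zeta(z)$ is the projection of $z$ on $[-\zeta,\zeta]^n$, and so $\langle y,w^{(j)}-\psi_\zeta(z)\rangle_n\le0$. It follows that
\[
-\langle y,h\rangle_n\le P_n|y|\ \|w-\psi_\zeta(z)\|_\infty\le C\eta^2 .
\]
Thus $\|h\|_n\le C\eta$, and by \eqref{eq:close},
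\begin{equation}\label{eq:wclose}
\|w^{(j)}-w^0\|_n\le C\eta .
\end{equation}

\emph{3. Conclusion.} Write $\sigma^2(X_i)=\Ex[\epsilon_i^2|X_i]$. By \eqref{eq:wclose}, $\Omega_{jk}$ is within $C\eta$ of the sample mean of $(f_jf_k\sigma^2)(X_i)$. By \eqref{eq:bern} and \eqref{eq:start}, this mean is within $C(\nu+\zeta^2\nu^2)\le C\eta$ of its expectation. That expectation is within $C\eta$ of $\Omega^*_{jk}$, again by \eqref{eq:start}.

Since $\Ex[Z\rho_1]=0$,
\[
\langle w^{(j)},\rho\rangle_n=\langle w^{(j)}-w^0,\rho\rangle_n+\big(\langle w^0,\rho\rangle_n-\Ex[w_1^0\rho_1]\big)+\Ex[(w^0_1-Z)\rho_1].
\]
The maximum over $j$ of each term is $O_p(\eta\|\rho_1\|_{L^2})$. We use \eqref{eq:wclose} for the first, \eqref{eq:sym} with $\zeta\nu\le\eta$ for the second, and \eqref{eq:start} for the third. The last condition of Assumption \ref{A4} finishes the proof.
\end{proof}

\subsection{Initial estimator and plug-in covariance}\label{app:pilot}

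Let $\check\Omega_{jk}=P_n(w^{(j)}w^{(k)}\epsilon^2)$ be the version of $\hat\Omega$ computed from the true errors.

\begin{lemma}\label{lem:noise}
We have $\|\check\Omega-\Omega\|_{\max}=O_p(\zeta^2\nu^{2-4/q})$. For every nonempty deterministic $H\subset[p]$,
\[
\max_{j\in H}|Q_j|/\Omega_{jj}^{1/2}\le\sqrt{2\log|H|}+o_p(\sqrt L).
\]
\end{lemma}

\begin{proof}
Condition on a design for which the conclusions of Lemma \ref{lem:weights} hold. Split $\epsilon_i^2$ according to whether $|\epsilon_i|\le t$. Apply \eqref{eq:sym} to the bounded part and a first moment bound to the rest. This gives
\[
\Ex\big[\|\check\Omega-\Omega\|_{\max}\,\big|\,X\big]\le C\zeta^2\big(\nu t^{2-q/2}+t^{2-q}\big).
\]
Taking $t=\nu^{-2/q}$ proves the first claim.

For the second we use Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$, valid for all real $x$ \cite{Del}. By conditional independence, for every real $a$,
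\[
\Ex\Big[\exp\big(aQ_j-a^2\check\Omega_{jj}/6-a^2\Omega_{jj}/3\big)\,\Big|\,X\Big]\le1 .
\]
Fix $\xi\in(0,1)$. The event $\mathcal F=\{\check\Omega_{jj}\le(1+3\xi)\Omega_{jj}\text{ for all }j\}$ has high probability, by the first claim and \eqref{eq:standing}. Markov's inequality, optimized over $a$, gives
\[
\Pr\big[\{|Q_j|>t\,\Omega_{jj}^{1/2}\}\cap\mathcal F\,\big|\,X\big]\le2\exp\Big(-\frac{t^2}{2(1+\xi)}\Big).
\]
With $t^2=2(1+\xi)(\log|H|+\xi L)$, the sum of these probabilities over $H$ is at most $2p^{-\xi}$. Finally $t\le\sqrt{2\log|H|}+\sqrt{6\xi L}$, and $\xi$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:pilot}
We have $\|\Delta\|_\infty=O_p(sL/\sqrt n)$. If $a_n=\zeta(s\nu+\|\rho_1\|_{L^2})$ tends to zero, then
\[
\|\hat\Omega-\Omega\|_{\max}=O_p\big(a_n+\zeta^2\nu^{2-4/q}\big).
\]
\end{lemma}

\begin{proof}
On $\mathcal E$ we have $|\tilde X_{ik}|\le2|\bar X_{ik}|+1$. Hence $|\tilde X_{ik}-U_{ik}|\le2|\bar X_{ik}|\mathbf 1_{\{|\bar X_{ik}|>T/3\}}$. The constraints in \eqref{eq:weights} then give
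\[
g_k\le2\|\bar X_{\cdot k}\|_n+1+c_1+\frac{2\zeta}\nu P_n\big(|\bar X_{\cdot k}|\mathbf 1_{\{|\bar X_{\cdot k}|>T/3\}}\big).
\]
By \eqref{eq:tail}, the right side has expectation at most $C$. Therefore $G=\sum_{k\in S}g_k=O_p(s)$. We need no bound on the loadings outside $S$.

By Lemmas \ref{lem:weights}--\ref{lem:noise}, $\|W^T(\epsilon+\rho)/n\|_\infty\le\lambda$ with high probability. On this event $\beta^*$ is feasible for \eqref{eq:pilot}. Let $v=\hat\beta-\beta^*$. From $\|\hat\beta\|_g\le\|\beta^*\|_g$ we get
\[
\|v\|_g\le2\sum_{k\in S}g_k|v_k|\le2G\|v\|_\infty .
\]
The definition of $g$ gives
\begin{equation}\label{eq:gnorm}
\|(I-W^T\tilde X/n)v\|_\infty\le\nu\|v\|_g,\qquad\|\tilde Xv\|_n\le\|v\|_g .
\end{equation}
Both $\hat\beta$ and $\beta^*$ are feasible, so $\|v\|_\infty\le2\lambda+\nu\|v\|_g$. Since $G\nu\le1/4$ with high probability, it follows that $\|v\|_g\le8G\lambda=O_p(s\nu)$. The bound on $\Delta$ now follows from \eqref{eq:gnorm}.

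Next,
\[
\|\hat\epsilon-\epsilon\|_n\le|P_n\epsilon|+\|\rho\|_n+\|\tilde Xv\|_n=O_p\big(s\nu+\|\rho_1\|_{L^2}\big).
\]
Thus $\max_j\|w^{(j)}(\hat\epsilon-\epsilon)\|_n=O_p(a_n)$, while $\max_j\|w^{(j)}\epsilon\|_n=O_p(1)$ by Lemma \ref{lem:noise}. Cauchy--Schwarz gives $\|\hat\Omega-\check\Omega\|_{\max}=O_p(a_n)$, and Lemma \ref{lem:noise} bounds $\check\Omega-\Omega$.
\end{proof}

\subsection{Joint gaussian approximation}

We need a central limit theorem for regular covariance matrices. Sharper rates are known for bounded summands \cite{CCKK,Gap}, and we claim no novelty for the range of dimensions in the next lemma. We prove it in the form we need, with $2+$ moments and unequal covariances. Smoothing by soft maxima follows \cite{CCK13}. The gaussian identity in the proof is standard for Gibbs measures; see \cite{CR}.

We also use Nazarov's inequality \cite{Naz}. It states that a centered gaussian vector $G\in\R^m$ whose variances are at least $c$ satisfies, for all $t\in\R^m$ and $a>0$,
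\begin{equation}\label{eq:naz}
\Pr\Big[\big|\max_k(G_k-t_k)\big|\le a\Big]\le Ca\sqrt{\log(em)} .
\end{equation}

\begin{lemma}\label{lem:clt}
Let $\Gamma\in\R^{d\times d}$ be $c$-regular and let $u\in(2,3]$. Let $V=\sum_i\xi_i$ be a sum of independent centered vectors in $\R^d$. For all $h>0$,
\[
\dist(V,\Gamma)\le C\Big(\frac{\sqrt\ell}h+h^2\|\Cov(V)-\Gamma\|_{\max}+h^u\sum_i\Ex\|\xi_i\|_\infty^u\Big),
\]
where $C$ depends only on $c$. If $V$ is gaussian, the last term may be omitted.
\end{lemma}

\begin{proof}
For $x\in\R^d$ put $\bar x=(x,-x)$. By taking limits, it suffices to treat the sets $B=\{x:\mathsf m(x)\le0\}$, where $\mathsf m(x)=\max_k(\bar x_k-t_k)$ and $t\in\R^{2d}$. Define
\[
F_h(x)=\log\sum_{k=1}^{2d}e^{h(\bar x_k-t_k)},\qquad\pi_k(x)=e^{h(\bar x_k-t_k)-F_h(x)} .
\]
Then $F_{2h}-F_h\le h\,\mathsf m\le F_h$, and the two outer terms differ by $-\log\sum_k\pi_k^2$.

Let $G\sim\mathcal N(0,\Gamma)$ be independent of the $\xi_i$. Gaussian integration by parts and regularity give
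\[
C\sqrt\ell\ge\Ex\sum_k\bar G_k\pi_k(G)=\frac h2\sum_{k,l}\Ex(\bar G_k-\bar G_l)^2\ \Ex[\pi_k(G)\pi_l(G)]\ge ch\,\Ex\Big[1-\sum_k\pi_k(G)^2\Big].
\]
Hence the two outer terms, evaluated at $G$, differ by more than one with probability at most $C\sqrt\ell/h$.

Fix a smooth nonincreasing $\phi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $f^-=\phi(F_h+1)$ and $f^+=\phi(F_{2h}-F_h)$, so that $f^-\le\mathbf 1_B\le f^+$. If the two outer terms differ by at most one and $|h\,\mathsf m|>2$, then $f^-=f^+$. By \eqref{eq:naz},
\begin{equation}\label{eq:gap}
\Ex[f^+(G)-f^-(G)]\le C\sqrt\ell/h .
\end{equation}

Let $f$ be $f^+$ or $f^-$. For $m\le3$, the absolute values of the $m$-th order partial derivatives of $F_h$ sum to at most $Ch^m$. By the chain rule the same is true of $f$. In the entrywise $\ell^1$ norm, therefore,
\[
\|\nabla^2f\|_1\le Ch^2,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|_1\le Ch^u\|x-y\|_\infty^{u-2}.
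\]
Let $V_a=\sqrt a\,V+\sqrt{1-a}\,G$ for $a\in(0,1)$. Expand $\nabla f$ around $V_a-\sqrt a\,\xi_i$, which is independent of $\xi_i$, and then move the argument of the Hessian back to $V_a$. Using $\Ex\|\xi_i\|_\infty^2\,\Ex\|\xi_i\|_\infty^{u-2}\le\Ex\|\xi_i\|_\infty^u$, we obtain
\[
\Big|a^{-1/2}\Ex\langle\nabla f(V_a),\xi_i\rangle-\Ex\langle\nabla^2f(V_a),\Cov(\xi_i)\rangle\Big|\le Ch^u\,\Ex\|\xi_i\|_\infty^u .
\]
Integration by parts gives $(1-a)^{-1/2}\Ex\langle\nabla f(V_a),G\rangle=\Ex\langle\nabla^2f(V_a),\Gamma\rangle$. Hence
\[
\Big|\frac{d}{da}\Ex f(V_a)\Big|\le Ch^2\|\Cov(V)-\Gamma\|_{\max}+Ch^u\sum_i\Ex\|\xi_i\|_\infty^u .
\]
If $V$ is gaussian, we integrate by parts in $V$ as well, and the last term does not arise. Integrating over $a$ and using \eqref{eq:gap} proves the lemma.
\end{proof}

The proof of the main theorem has four steps. We approximate the law of $Q_J$, discard the other two terms of \eqref{eq:decomp}, identify the covariance in Setting II, and studentize.

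\begin{proof}[Proof of Theorem \ref{thm:main}]
In both settings $\zeta^6L\ell^2=o(n)$. In Setting I this follows from $L\ell^2\le2L^2\ell$ and Assumption \ref{A3}. Whenever we use Lemma \ref{lem:clt}, we take $h=a\sqrt\ell$, let $n\to\infty$, and then let $a\to\infty$.
\begin{enumerate}
\item Given $X$, the summands of $Q_J$ are independent and centered, with sup norm at most $\zeta|\epsilon_i|/\sqrt n$. With $u=\min\{q,3\}$,
\[
\ell^{u/2}\sum_i\Ex\big[(\zeta|\epsilon_i|/\sqrt n)^u\,\big|\,X\big]\le C\big(\zeta^2\ell\,n^{2/u-1}\big)^{u/2}\to0 .
\]
The limit follows from Assumption \ref{A3} if $q\le3$, and from $\zeta^6\ell^3=o(n)$ otherwise. Lemmas \ref{lem:weights} and \ref{lem:clt} give $\dist_X(Q_J,\Omega_J)=o_p(1)$. In particular, $\|Q_J\|_\infty=O_p(\sqrt\ell)$.

\item By \eqref{eq:naz}, moving every face of a rectangle by $o(\ell^{-1/2})$ changes its probability under a regular gaussian law by $o(1)$. The approximation is thus unaffected by adding a vector of sup norm $o_p(\ell^{-1/2})$. By the last bound in step 1, it is also unaffected by multiplying the coordinates by factors that are uniformly $1+o_p(1/\ell)$.

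Lemmas \ref{lem:ident} and \ref{lem:pilot}, with Assumption \ref{A3}, show that the last two terms of \eqref{eq:decomp} have sup norm $o_p(\ell^{-1/2})$. This proves (a).

\item In Setting II, $\ell\|\Omega-\Omega^*\|_{\max}=o_p(1)$ by Lemma \ref{lem:ident}. The gaussian case of Lemma \ref{lem:clt} lets us replace $\Omega_J$ by $\Omega^*_J$ in (a). Moreover,
\[
\tau_j\sqrt n(\hat b_j-\beta_j^0)=\frac{\tau_j}{\hat\tau_j}\sqrt n(\hat\beta^u_j-\beta^*_j),\qquad\max_j\Big|\frac{\tau_j}{\hat\tau_j}-1\Big|=O_p(\nu)=o_p(1/\ell).
\]
Step 2 removes these factors, and bounded convergence removes the conditioning on $X$. Dividing the coordinates by the constants $\tau_j$ maps rectangles to rectangles. This proves (b).

\item In Setting I, $\zeta s\nu\ell\le CsL\sqrt{\ell/n}\to0$. In Setting II this limit is assumed, and
\[
\zeta\ell\|\rho_1\|_{L^2}\le\sqrt2\,\zeta\nu\sqrt{n\ell}\,\|\rho_1\|_{L^2}\le\sqrt2\,\eta\sqrt{n\ell}\,\|\rho_1\|_{L^2}\to0 .
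\]
Lemma \ref{lem:pilot} and Assumption \ref{A3} now give $\|\hat\Omega-\Omega\|_{\max}=o_p(1/\ell)$. Let $R$ be the correlation matrix of $\Omega$, which is $c^2$-regular with high probability. Divide the coordinates in (a) by $\Omega_{jj}^{1/2}$, which is a function of $X$, and apply step 2. We obtain
\begin{equation}\label{eq:stud}
\dist_X(\mathcal T_J,R_J)=o_p(1),\qquad\ell\,\|\hat R-R\|_{\max}=o_p(1).
\end{equation}
The gaussian case of Lemma \ref{lem:clt} gives (c).\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
Given the data, the bootstrap vector has law $\mathcal N(0,\hat R_J)$. Let $F$ be the distribution function of the sup norm under $\mathcal N(0,R_J)$. It depends only on $X$ and is continuous. By \eqref{eq:stud} and Lemma \ref{lem:clt}, both the bootstrap distribution function and that of $\|\mathcal T_J\|_\infty$ given $X$ are uniformly within $o_p(1)$ of $F$.

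For each small $\xi>0$, it follows that $F^{-1}(1-\alpha-\xi)\le\hat c_\alpha\le F^{-1}(1-\alpha+\xi)$ with high probability. The coverage probability is therefore within $\xi+o(1)$ of $1-\alpha$.
\end{proof}

\subsection{Minimax length}

The expression $\sqrt{2\log p}+\sqrt{2\log s}$ is familiar as the threshold for exact support recovery \cite{BNST,NT}. Our lower bound is a reduction to that problem. Related confidence sets for sparse normal means appear in \cite{NC}.

\begin{proof}[Proof of Theorem \ref{thm:length}]
(a) Condition \eqref{eq:standing} holds. Lemma \ref{lem:pilot} gives $\|\Delta\|_\infty=o_p(\sqrt L)$ and $\max_j|\hat\Omega_{jj}/\Omega_{jj}-1|=o_p(1)$. Apply Lemma \ref{lem:noise} with $H=[p]$ and, if $S\neq\emptyset$, with $H=S$. With high probability, $|\mathcal T_j|\le t_p$ for all $j$ and $|\mathcal T_j|\le t_s$ for all $j\in S$. The first bound shows that the zero coefficients are covered. The second shows that the others are.

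(b) Apply Lemma \ref{lem:start} with $f_j(X_i)=\psi_{\zeta/2}(Z_{ij})$ and $\eta'=\sqrt K(\zeta/2)^{1-r/2}$. Its moment condition holds because $\zeta$ is constant. Then apply Lemma \ref{lem:correct} with $A=\emptyset$ and $\eta_0=2\eta'$, so that $b=8\eta'/\kappa$. If $\zeta$ is large enough, $b\le\min\{\zeta/2,\ \kappa\delta/4\}$. The corrected vector is then feasible. By \eqref{eq:scale}, with high probability and uniformly in $j$,
\[
\|w^{(j)}\|_n\le\big(\theta_j^{(j)}+C\nu\big)^{1/2}+b\le\big(1+\delta/4+o(1)\big)\big(\theta_j^{(j)}\big)^{1/2}.
\]
Since $\Omega_{jj}\le\sigma_\epsilon^2\|w^{(j)}\|_n^2$ and $\theta^{(j)}_j/\tau_j^2=(\Sigma^{-1})_{jj}$, we get
\[
\se_j\le\big(1+\delta/4+o_p(1)\big)\,\sigma_\epsilon\sqrt{(\Sigma^{-1})_{jj}/n}
\]
uniformly in $j$. Finally $|\check I_j|\le(t_p+t_s)\se_j$ and $t_p+t_s\le(1+\delta/2)(\sqrt{2\log p}+\sqrt{2\log s})$. The claim follows because $(1+\delta/2)(1+\delta/4)<1+\delta$.

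(c) Here all the $\Lambda_j$ equal a common value $\Lambda$. Put $a=(1-\delta/2)\Lambda$. Draw $S$ uniformly among the subsets of $[p]$ of size $s$, and set $\beta^0_j=a\mathbf 1_{\{j\in S\}}$. On the event in the statement, $\{j:0\notin I_j\}=S$. It therefore suffices to show that the probability of recovering $S$ tends to zero for the best possible rule.

Under the uniform prior, the best rule minimizes the residual sum of squares over the candidate sets. It fails if exchanging some $j\in S$ for some $k\notin S$ lowers that sum, that is, if
\begin{equation}\label{eq:swap}
\langle\epsilon,X_{\cdot k}-X_{\cdot j}\rangle_n>\frac a2\|X_{\cdot k}-X_{\cdot j}\|_n^2 .
\end{equation}
Since $L=o(n)$, chi-square tail bounds show that the right side is $a(1+o_p(1))$ uniformly over pairs. Given $\epsilon$ and $S$, the variables $\sqrt n\langle\epsilon,X_{\cdot k}\rangle_n/\|\epsilon\|_n$ are independent standard gaussians. The maximum of the left side over pairs is therefore
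\[
\frac{\|\epsilon\|_n}{\sqrt n}\Big(\sqrt{2\log(p-s)}+\sqrt{2\log s}+O_p(1)\Big)=\Lambda\big(1+o_p(1)\big),
\]
where we used $s\le\sqrt n\le\sqrt p$. Hence \eqref{eq:swap} holds for some pair with high probability.
\end{proof}

\subsection{On the relationship with the assumptions of Voltarelli and Oliveira}\label{app:VO}

Let $d$ be bounded, and suppose that Assumptions 1--5 of \cite{VO} hold for the coordinates concerned. Let $q'>q_0$ be their error exponent, with $q_0,r_0$ as in \eqref{eq:VO}. Choose
\[
q=\min\{q',4\},\qquad r=\max\{r_0,4\},\qquad\zeta=n^{1/(2r)} .
\]
By \eqref{eq:scale}, passing from their scale to ours changes only absolute constants. These include the cone constant: \eqref{eq:RE} follows from their restricted eigenvalue condition with cone constant $2\sqrt2/\kappa$.

\emph{Moments.} They assume a bounded $r_0$-th moment of $Z_{1j}$, so we need only check the fourth. Apply the sampling argument of Lemma \ref{lem:design} in $L^4$. It gives an $n$-sparse $\theta'$ with
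\[
\|\langle\bar X_1,\theta^{(j)}-\theta'\rangle\|_{L^4}\le C\|\theta^{(j)}\|_1/\sqrt n\to0 .
\]
Their $L^4$--$L^2$ equivalence, applied to $\theta'$, then bounds $\Ex Z_{1j}^4$.

\emph{Rates.} Since $s\ge1$, \eqref{eq:VO} implies $L=o(n^{1/2-1/r_0})$ and $1/r\le1/2-1/q$. Hence
\[
\zeta^2(L/n)^{1-2/q}=o\big(n^{1/r-1/2+1/q}\big)=o(1),\qquad\zeta^6L=o\big(n^{1/2+2/r}\big)=o(n).
\]
Also $sL=o(\sqrt n)$ and $\zeta s\nu\to0$. For their Method 1 we have $\rho=0$ and $\nu\|\theta^{(j)}\|_1\to0$, so $A_j=\emptyset$ works. For Method 2, let $A_j$ be the support of $\theta^{(j)}$, of size $s_\theta$. They assume $s_\theta L=o(n^{1/2-1/q_0-1/r_0})$ and $n\Ex\rho_1^2\le Cs_\theta$. Thus $\eta\to0$ and
\[
n\eta^2\,\Ex\rho_1^2\le Cs_\theta\big(n^{1/r-1/2}+Ln^{1/r-1}+s_\theta L/n\big)\to0 .
\]

\emph{Conditions on the other coordinates.} We used $\theta^{(k)}$ for $k\notin J$ only to analyze the initial estimator \eqref{eq:pilot}. Under \eqref{eq:VO}, one may instead compute the weights for $j\in J$ alone and start from the lasso of \cite{VO}. Write that lasso as $b^{L}$ in the original units, and let $\hat\sigma_k$ be the sample standard deviations. Step 1 of their proof gives $\sum_k\hat\sigma_k|b^L_k-\beta_k^0|=O_p(sn^{1/q_0}\nu)$. By our Lemma \ref{lem:design} and their Lemma 4, with high probability, for all $k$,
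\[
\big|\langle w^{(j)},\tilde X_{\cdot k}\rangle_n-\mathbf 1_{\{j=k\}}\big|\le\mu+\frac\zeta T\|\tilde X_{\cdot k}\|_n\|U_{\cdot k}\|_n\le C\zeta^2\nu\,\frac{\hat\sigma_k}{\hat\tau_k}.
\]
Hence $\Delta_j=O_p(sLn^{1/q_0+1/r_0-1/2})=o_p(1)$. The proofs of Theorem \ref{thm:main}(a,b) then go through with conditions on $\theta^{(j)}$ for $j\in J$ only. In this variant $\bar\Sigma$ may be singular, provided that $\bar\Sigma\theta^{(j)}=e_j$ has a solution for these $j$.

\end{document}
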